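# Limits of Rewriting Advice in Learning Tree Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many equivalence queries a term rewriting system can save when it is given as advice to a learner of tree automata. The learner may ask polynomially many membership queries and is not told the number $n$ of states of the target. For one binary symbol, one unary symbol and at least two constants, we determine the worst-case number of equivalence queries for all 32 combinations of five standard rules: associativity, commutativity, distributivity and two idempotence rules. Exactly five rates occur: $\Theta(n)$, $n/2^{\Theta(\sqrt{\log n})}$, $\Theta(n/\log^2 n)$, $\Theta(\log\log n)$ and $0$. Without the unary symbol, if both sides of every rule have height above $h$, then $\Theta(2^h/h)$ rules are necessary and sufficient to save more than a constant factor. Finally, using larger signatures, we construct advice with rate $\Theta(n^\alpha)$ for every rational $0<\alpha\le 1$. The lower bounds hold for randomized learners with arbitrary hypotheses. The upper bounds are attained in deterministic polynomial time.

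## 1 Introduction

**Active learning of tree automata.** An active learner identifies a regular language by asking whether a given input belongs to it (a *membership query*) and whether a given automaton recognizes it (an *equivalence query*) [2]. A tree language with $n$ states can be learned in polynomial time with at most $n$ equivalence queries [19, 7]. These queries are the expensive ones, since a teacher with only black-box access to a system can merely approximate them.

**Rewrite rules as advice.** Kopystiański and Otop [13], extending work of Fica and Otop on words [8], give the learner a term rewriting system (TRS) under which the target is invariant. A hypothesis that violates a rule can then be refuted without an equivalence query. In their experiments, associativity removes 78.5% of the equivalence queries on average, distributivity removes 64%, and commutativity removes none.

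**How much can be saved?** These figures describe one algorithm on random targets. Another algorithm might get much more out of the same rules, for instance by using them to choose its membership queries. We therefore ask for the worst-case number of equivalence queries of the *best* learner that asks polynomially many membership queries.

**Contributions.** We obtain matching lower and upper bounds in three settings.

1. We classify all combinations of five rules discussed in [13], including the three evaluated there, over one binary symbol, one unary symbol and at least two constants (Section 4). Of the 32 combinations, 26 save only a constant factor. Without the unary symbol, associativity saves a factor of $\Theta(\log^2 n)$, but a unary symbol that no rule constrains cancels this gain. Associativity, commutativity and distributivity together save a factor of $2^{\Theta(\sqrt{\log n})}$, although no two of them save more than a constant factor.

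2. We show that long rules help only in very large numbers (Section 5). Consider one binary symbol, at least two constants, and rules with both sides of height above $h\ge3$. Any $2^h/(6h)$ such rules save only a constant factor, whereas $(1+o(1))2^h/h$ suitable ones remove all equivalence queries.

3. None of the 32 combinations has a rate strictly between $\log\log n$ and $n^{1-o(1)}$. This gap is special to the standard rules: for every rational $0<\alpha\le1$, we construct a signature and a TRS with rate $\Theta(n^\alpha)$ (Section 6).

**Related work.** The closest results concern word automata without advice. There, $\Theta(n/\log n)$ equivalence queries are necessary and sufficient given polynomially many membership queries; see Balcázar, Díaz, Gavaldà and Watanabe [4] and Bshouty, Goldman, Hancock and Matar [5]. We take the overall scheme from that line of work. Lower bounds hide many passwords in one automaton, an idea going back to Angluin [1]. Upper bounds test a hypothesis before submitting it, as in the method of Vasilevskii and Chow [22, 6]. Our contribution is to determine how many states a password costs when the automaton must satisfy given rules.

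The testing method has been extended to other models, including pomset recognizers [18] and effectful automata [12]. Learners for algebraic recognizers appear in [21, 11], and query lower bounds for multiplicity tree automata in [14]. We know of no earlier tight bounds on equivalence queries for learning with rewriting advice.

## 2 Preliminaries

Signatures and TRSs are finite and fixed, and hidden constants may depend on them. Logarithms are binary.

### 2.1 Trees, automata and algebras

A **tree** is a ground term, and its size is its number of nodes. A **context** is a term with exactly one occurrence of a variable. DFTA stands for complete deterministic bottom-up tree automaton. The **number of states** of a regular language is that of its minimal DFTA. Equivalently, it is the number of classes of trees that can be told apart by contexts. Algorithms store trees as directed acyclic graphs (DAGs).

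An algebra $\mathbb A$ over the signature assigns a **value** to each tree. The value of $t$ is a **divisor** of the value of $c(t)$, for every context $c$.

### 2.2 Term rewriting and consistency

A TRS $\mathcal R$ and a language $L$ are **consistent** if $s\to_{\mathcal R}t$ implies $s\in L\Leftrightarrow t\in L$. An algebra **satisfies** $\mathcal R$ if every rule holds in it as an identity.

**Fact 1** ([13]). *A TRS $\mathcal R$ is consistent with the language of a minimal DFTA $H$ if and only if the states and transitions of $H$ form an algebra satisfying $\mathcal R$. For fixed $\mathcal R$ this is decidable in polynomial time. If it fails and the target is consistent with $\mathcal R$, a counterexample to $H$ can be found in polynomial time with one membership query.*

**Lemma 2.** *Let $V$ be a set of values in $\mathbb A$ with $N$ divisors in total. The language of trees with value in $V$ has at most $N+1$ states. It is consistent with every TRS that $\mathbb A$ satisfies.*

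*Proof.* No context separates two trees of equal value. A tree whose value divides no element of $V$ is rejected in every context. Rules satisfied by $\mathbb A$ preserve values. ∎

### 2.3 Learning tree automata

We use the observation-table algorithm of Sakakibara [19], which we call L\*; see [7] for learning over arbitrary ranked signatures. It processes a counterexample by adding its distinct subtrees as rows, so counterexamples may be given as DAGs.

**Fact 3.** *On a target with $n$ states, L\* proposes at most $n$ hypotheses, each a minimal DFTA with at most $n$ states. It runs in time polynomial in $n$ and in the DAG size of the counterexamples.*

## 3 Counting equivalence queries

In this section we define the complexity measure and give one tool for each direction.

A **learner for $\mathcal R$** is a possibly randomized algorithm that identifies every regular target consistent with $\mathcal R$ with probability at least $2/3$, whichever counterexamples the teacher chooses. It is not told the number $n$ of states. It has **budget** $B$, a nondecreasing function, if at every moment it has asked at most $B(s)$ membership queries, where $s$ is the maximum of $n$ and the sizes of the counterexamples received so far. It has **degree** $d$ if $B(s)=O(s^d)$. Its running time and its hypotheses are unrestricted.

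A learner **needs $r$ equivalence queries on $n$ states** if some teacher, for some target with at most $n$ states consistent with $\mathcal R$, makes it ask at least $r$ of them with probability at least $1/6$.

**Definition 4.** A TRS $\mathcal R$ has **rate** $O(E(n))$ if some deterministic polynomial-time learner for $\mathcal R$ asks $O(E(n))$ equivalence queries. It has rate $\Omega(E(n))$ if every learner for $\mathcal R$ with a polynomial budget needs $\Omega(E(n))$ equivalence queries on $n$ states. The hidden constants may depend on the learner.

Upper bounds pass to supersets of $\mathcal R$, and lower bounds pass to subsets. By Fact 3, every TRS has rate $O(n)$.

### 3.1 Hiding passwords

Let $(L_w)_{w\in W}$ be finitely many pairwise disjoint languages consistent with $\mathcal R$, and fix trees $t_w\in L_w$. Let $w_1,\dots,w_r$ be distinct random elements of $W$, called **passwords**. Put $U_i=L_{w_1}\cup\dots\cup L_{w_i}$, with $U_0=\emptyset$. Suppose that numbers $s_i$ and $\rho_i$ satisfy the following for every outcome:

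- $U_i$ has at most $s_i$ states, and $t_{w_1},\dots,t_{w_i}$ have size at most $s_i$;
- $\Pr\bigl[w\in\{w_i,\dots,w_r\}\mid w_1,\dots,w_{i-1}\bigr]\le\rho_i$ for every $w\in W$.

**Lemma 5.** *If $\sum_{i=1}^r (B(s_{i-1})+1)\rho_i\le 1/2$, then every learner with budget $B$ needs $r$ equivalence queries on $s_r$ states.*

*Proof.* Fix the random bits of the learner, and regard its output as one more hypothesis. For $i\le r$, *phase $i$* is the part of the run that follows hypothesis $i-1$ and ends with hypothesis $i$.

Consider the following simulated teacher. In phase $i$ it answers membership queries according to $U_{i-1}$. Let $W_i$ be the set of values that $w_i$ can take given $w_1,\dots,w_{i-1}$. If the hypothesis accepts some $t_w$ with $w\in W_i$, the teacher returns the first such tree as a negative counterexample. Otherwise it returns $t_{w_i}$ as a positive counterexample.

The *probes* of phase $i$ are its membership queries and its negative counterexample, if there is one. They are determined by $w_1,\dots,w_{i-1}$. Such a probe is a *hit* if it lies in $U_r\setminus U_{i-1}$. Since the languages $L_w$ are disjoint, each probe of phase $i$ is a hit with conditional probability at most $\rho_i$.

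Suppose that no hit occurs before phase $i$. Then all answers given before hypothesis $i$ are correct for the target $U_{i-1}$, so phase $i$ has at most $B(s_{i-1})+1$ probes. By the union bound, a hit occurs with probability at most $1/2$. In a run without hits, all answers are correct for $U_r$ and none of the first $r$ hypotheses is correct.

By averaging, we can fix the passwords so that a hit occurs with probability at most $1/2$ over the random bits. The actual teacher for $U_r$ follows the simulation until just before the first hit or through the end of phase $r$, and then gives arbitrary correct answers. With probability at least $1/2$, the learner fails or asks $r$ equivalence queries. It fails with probability at most $1/3$. ∎

**Corollary 6.** *Suppose that an algebra satisfying $\mathcal R$ has at least $2n^2(B(n)+1)$ elements, each of which is the value of a tree of size at most $n$ and has at most $N$ divisors. Then every learner with budget $B$ needs $\lfloor (n-1)/N\rfloor$ equivalence queries on $n$ states.*

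*Proof.* Let $W$ consist of $2n^2(B(n)+1)$ such elements, and let $L_w$ be the set of trees with value $w$. Draw $r=\lfloor(n-1)/N\rfloor$ passwords uniformly without replacement. By Lemma 2 we can take $s_i=n$ and $\rho_i=r/|W|$. ∎

For linear bounds, a password must cost only a constant number of states. We achieve this by building passwords from large shared subtrees. Let $a,b$ be distinct constants, and let $P(X,Y)$ be a term in which $X$ and $Y$ each occur once. Put $e_0=P(a,b)$ and $e_{j+1}=P(a,e_j)$. For a tuple $w=(x_1,\dots,x_\ell)$ of positive integers, put
$$z_0=b,\qquad z_j=P(e_{x_j},z_{j-1}),\qquad t_w=z_\ell. \tag{1}$$
We call $P$ a **pairing for $\mathcal R$** if in some algebra:

1. the trees $t_w$ have distinct values;
2. every divisor of the value of $t_w$ is the value of a subtree of $t_w$;
3. the set $L_w$ of trees with the same value as $t_w$ is consistent with $\mathcal R$.

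**Lemma 7.** *A TRS with a pairing has rate $\Omega(n)$.*

*Proof.* Consider a learner of degree $d$, and let $\ell=d+3$. Take $w_i=(i,x_2,\dots,x_\ell)$, with all further entries independent and uniform in $\{1,\dots,r\}$. Then $\rho_i=r^{1-\ell}$. Each $t_{w_i}$ has size $O(r)$. These trees share $e_0,\dots,e_r$, so together they have only $O(r)$ distinct subtrees. Lemma 2 gives $s_i=O(r)$. The sum in Lemma 5 is therefore $O(r^{d+2-\ell})=o(1)$. ∎

### 3.2 Testing hypotheses

For a minimal DFTA $H$, let $Z(H)$ consist of the trivial context and one separating context for each pair of states. Suppose that a set of trees $T(H)$ can be computed from $H$ in polynomial time. The **testing learner** runs L\* and handles each hypothesis $H$ as follows.

1. If $H$ violates $\mathcal R$, it gives L\* the counterexample from Fact 1.
2. Otherwise it queries all trees $c(t)$ with $c\in Z(H)$ and $t\in T(H)$, and stores the answers. If $H$ misclassifies any tree stored so far, it gives that tree to L\*.
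3. Otherwise it **submits** $H$ to the teacher, stores the counterexample, and passes it to L\*.

This learner is deterministic and runs in polynomial time.

Given a second DFTA $H'$, call a tree $t$ **confirmed** if $H$ and $H'$ agree on $c(t)$ for all $c\in Z(H)$. This depends only on the pair of states that $t$ reaches. Two observations follow directly from the definitions.

**(T1)** Two confirmed trees with the same state in $H'$ have the same state in $H$.

**(T2)** If $H'$ is submitted after $H$, then both satisfy $\mathcal R$, their languages differ, and every tree in $T(H)$ is confirmed.

## 4 The standard rewrite rules

Let $\Sigma$ be a set of $\sigma\ge2$ constants, including $a$ and $b$. The signature $\mathcal F_0$ consists of $\Sigma$ and a binary symbol $f$. The signature $\mathcal F_1$ also has a unary symbol $g$. We consider the following rules from [13].

| Name | Rule | Property |
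|---|---|---|
| $\mathsf A$ | $f(X,f(Y,Z))\to f(f(X,Y),Z)$ | associativity |
| $\mathsf C$ | $f(X,Y)\to f(Y,X)$ | commutativity |
| $\mathsf I$ | $f(X,X)\to X$ | idempotence of $f$ |
| $\mathsf D$ | $g(f(X,Y))\to f(g(X),g(Y))$ | distributivity |
| $\mathsf G$ | $g(g(X))\to g(X)$ | idempotence of $g$ |

We write sets of rules as strings. For example, $\mathsf{ACID}$ describes, apart from the top concept, equivalence of concepts with one role in the description logic $\mathcal{FL}_0$ [3].

**Theorem 8.** *The subsets of $\mathsf{ACIDG}$ over $\mathcal F_1$ and the subsets of $\mathsf{ACI}$ over $\mathcal F_0$ have the following rates.*

| Rate | Over $\mathcal F_1$ | Over $\mathcal F_0$ |
|---|---|---|
| $0$ | $\mathsf{AIDG}$, $\mathsf{ACIDG}$ | $\mathsf{AI}$, $\mathsf{ACI}$ |
| $\Theta(\log\log n)$ | $\mathsf{ACDG}$ | $\mathsf{AC}$ |
| $n/2^{\Theta(\sqrt{\log n})}$ | $\mathsf{ACD}$, $\mathsf{ACID}$ | none |
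| $\Theta(n/\log^2 n)$ | $\mathsf{ADG}$ | $\mathsf A$ |
| $\Theta(n)$ | the other 26 sets | the other 4 sets |

The theorem is the union of Propositions 9, 11, 12, 14 and 15.

We use the following description of trees. A **letter** $x_i$ is a constant $x\in\Sigma$ with a **level** $i\ge0$, and stands for $g^i(x)$. The **word** of a tree lists its leaves from left to right, each with the number of $g$'s above it as its level. Trees are equivalent modulo $\mathsf{AD}$ exactly when they have the same word. We write $u^{+s}$ and $u^{-s}$ for $u$ with all levels raised or lowered by $s$. A context acts on words as $u\mapsto x\,u^{+s}\,y$.

### 4.1 Advice that saves only a constant factor

Each of the 26 sets omits $\mathsf A$, or omits $\mathsf D$, or omits both $\mathsf C$ and $\mathsf G$. It therefore suffices to treat the maximal sets.

**Proposition 9.** *The systems $\mathsf{CIDG}$, $\mathsf{ACIG}$ and $\mathsf{AID}$ over $\mathcal F_1$, and $\mathsf{CI}$ over $\mathcal F_0$, have rate $\Omega(n)$.*

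*Proof.* **The systems $\mathsf{CIDG}$ and $\mathsf{CI}$.** Take the algebra whose elements are the constants and, inductively, unordered pairs of distinct elements. Let $f(x,x)=x$, let $f(x,y)=\{x,y\}$ for $x\ne y$, and let $g$ be the identity. This algebra satisfies the rules.

We check that $P=f(X,Y)$ is a pairing. The values of the $e_j$ are distinct, and each has $a$ as a member. By induction, the value of $z_j$ neither equals $a$ nor has $a$ as a member. Hence for $j\ge1$ it is a pair from which $x_j$ and the value of $z_{j-1}$ can be read off. The divisors of a pair are the pair itself and the divisors of its members, which gives the second condition.

**The system $\mathsf{ACIG}$.** The elements are now the nonempty finite sets of *items*, where an item is a constant or a symbol $\overline{x}$ for an element $x$. Constants denote singletons, and $f$ is union. Let $g(x)=x$ if $x$ has the form $\{\overline y\}$, and $g(x)=\{\overline x\}$ otherwise. This algebra satisfies the rules.

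The term $P=g(f(X,Y))$ maps distinct singletons $x,y$ to the singleton $\{\overline{x\cup y}\}$, which determines the unordered pair of $x$ and $y$. So the previous decoding applies. The divisors of this singleton are itself, $x\cup y$, and the divisors of $x$ and $y$. Thus $P$ is a pairing.

**The system $\mathsf{AID}$.** Here we apply Lemma 5 directly. Consider a learner of degree $d$, and let $\ell=d+3$. Passwords are tuples $w=(x_0,\dots,x_{\ell-1})$. The $r\ell$ entries of the $r$ passwords are drawn uniformly without replacement from $\{\ell,2\ell,\dots,2r\ell^2\}$. Hence we can take $\rho_i=r\,(r\ell)^{-\ell}\le r^{1-\ell}$.

Call the letters $a_j$ *markers* and the letters $b_i$ *data*. The *summary* of a word $u$ consists of:

- the set $J(u)$ of levels of its markers;
- for each $j\in J(u)$, the level $\varphi_u(j)$ of the last data letter before the first $a_j$;
- the level $\lambda(u)$ of its last data letter.

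A missing data letter is recorded as $\bot$. Let $L_w$ consist of the trees whose word $u$ has $J(u)=\{0,\dots,\ell-1\}$ and $\varphi_u(j)=x_j$ for all $j$. Replacing a factor $vv$ by $v$ preserves the summary, so $L_w$ is consistent with $\mathsf{AID}$. These languages are disjoint. For $t_w$ we take a tree of size $O(r)$ with the word $b_{x_0}a_0\,b_{x_1}a_1\cdots b_{x_{\ell-1}}a_{\ell-1}$.

It remains to show that each $U_i$ has $O(r)$ states. Given a context, the summary of $u$ determines that of $x\,u^{+s}y$. The words rejected in every context form one class. Every other word $u$ has $J(u)\subseteq\{0,\dots,\ell-1\}$, and there are two cases.

First, suppose that all values $\varphi_u(j)$ are $\bot$. Then the class of $u$ depends only on $J(u)$ and $\lambda(u)$, and all values $\lambda(u)>2r\ell^2$ behave alike. This gives at most $2^\ell(2r\ell^2+3)$ classes.

Second, suppose that $\varphi_u(j)\neq\bot$ for some $j$. If a context with shift $s$ puts $u$ into $L_w$ for a password $w$, then $s<\ell$ and $\varphi_u(j)+s$ is an entry of $w$. All entries are distinct multiples of $\ell$, so $\varphi_u(j)$ determines both $s$ and $w$. Moreover, every value of $\varphi_u$ lies in
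$$\{\bot,\ x_0-s,\ \dots,\ x_{\ell-1}-s\}.$$
All values of $\lambda(u)$ outside this set behave alike: such a value matters only if it becomes the data of a later marker, and then it causes rejection. For each pair $(w,s)$ there are thus at most $(\ell+2)^{\ell+1}$ classes, and there are at most $r\ell$ pairs.

So $s_i=O(r)$, and the sum in Lemma 5 is $O(r^{d+2-\ell})=o(1)$. ∎

### 4.2 Tests for associative advice

For the upper bounds we identify a tree with a **normal form** of one of three kinds. Each kind comes with maps called **extensions**.

| Advice | Normal forms | Extensions |
|---|---|---|
| $\mathsf A$ over $\mathcal F_0$, or $\mathsf{ADG}$ | nonempty words over $\Gamma$ | $u\mapsto xuy$ |
| $\mathsf{AC}$ over $\mathcal F_0$, or $\mathsf{ACDG}$ | nonempty multisets over $\Gamma$ | $u\mapsto u+v$ |
| $\mathsf{ACD}$ | nonempty multisets of arbitrary letters | $u\mapsto u^{+s}+v$ |

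Here $x,y,v$ may be empty. The finite alphabet $\Gamma$ consists of the letters of level $0$ over $\mathcal F_0$, and of those of level at most $1$ over $\mathcal F_1$. In a DFTA satisfying the advice, the state of a tree depends only on its normal form. Every extension is induced by a context. We call $u$ a **part** of $w$ if $w=\eta(u)$ for some extension $\eta$. This relation is reflexive and transitive.

Order letters first by level and then by constant, and write multisets as nonincreasing sequences. Order normal forms first by length and then lexicographically. This is a well-order on which every extension is strictly increasing. In particular, the proper parts of $w$ are smaller than $w$.

Let $H$ be a minimal DFTA with $m$ states that satisfies the advice. Let $S$ contain the least normal form of each state. The set $S$ is closed under parts, because replacing a part by a smaller one with the same state makes the whole normal form smaller. Hence the elements of $S$ have at most $m$ letters, all of level below $m$.

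We can compute $S$ in polynomial time. Each of its elements is a letter of level at most $1$, or is obtained by applying $f$ or $g$ to proper parts. So it suffices to add repeatedly the least candidate of this form that is built from elements already found and reaches a new state.

For $k\ge1$, let $T_k$ be the set of normal forms with at most $k$ parts outside $S$. It contains $S$. Its elements have at most $m+k$ parts, and hence at most $m+k$ letters.

**Lemma 10.** *If $T(H)\supseteq T_k$, then every hypothesis submitted after $H$ has at least $m+k$ states.*

*Proof.* Let $H'$ be such a hypothesis. By (T2), some normal form is not confirmed, and the least such normal form $w$ lies outside $T_k$. Thus $w$ has at least $k$ proper parts outside $S$. Together with $S$, they make up at least $m+k$ confirmed normal forms.

Suppose that two of these, $u<u'$, have the same state in $H'$. By (T1) they also have the same state in $H$, so $u'\notin S$. Therefore $w=\eta(u')$ for some extension $\eta$. Now $\eta(u)$ is smaller than $w$ and reaches the same pair of states, so it is not confirmed either. This contradicts the choice of $w$. ∎

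We will let $k$ depend on $m$. Suppose that $k(m)$ is nondecreasing and $k(2m)/k(m)\to1$. By Lemma 10, at most $1+2^j/k(2^j)$ submitted hypotheses have a number of states in $[2^j,2^{j+1})$. These bounds eventually grow geometrically in $j$, so the testing learner asks
$$O(n/k(n)) \tag{2}$$
equivalence queries.

### 4.3 Finitely many letters

**Proposition 11.** *The systems $\mathsf A$ over $\mathcal F_0$ and $\mathsf{ADG}$ have rate $\Theta(n/\log^2n)$.*

*Proof.* For the lower bound, take the algebra $\Sigma^+$ with concatenation, and let $g$ be the identity. A word of length $\ell$ has at most $\ell^2$ divisors. Apply Corollary 6 with $\ell=\lceil\log(2n^2(B(n)+1))\rceil=O(\log n)$.

The upper bound uses a periodicity argument in the style of Morse and Hedlund [16]. Let $\ell=\lceil\log m\rceil+1$ and $k=\lceil \ell^2/2\rceil$. Consider $w\in T_k$ with $|w|>\ell$. For $i+j\le\ell$, let $w_{i,j}$ be $w$ without its first $i$ and last $j$ letters. There are $(\ell+1)(\ell+2)/2>k$ such pairs $(i,j)$. So either some $w_{i,j}$ lies in $S$, or two of these words coincide. In the second case, $w_{i,j+p}=w_{i+p,j}$ for some $p\ge1$ with $i+j+p\le\ell$, which means that $w_{i,j}$ has period $p$.

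In both cases, $w$ is determined by at most $\ell$ letters, the numbers $i$, $j$, $p$ and $|w|\le m+k$, and possibly an element of $S$. Since $|\Gamma|^\ell$ is polynomial in $m$, a superset of $T_k$ can be listed in polynomial time. Now apply (2). ∎

**Proposition 12.** *The systems $\mathsf{AC}$ over $\mathcal F_0$ and $\mathsf{ACDG}$ have rate $\Theta(\log\log n)$.*

*Proof.* For the upper bound, take $k=m^2$ and test all multisets with at most $m+k$ letters. There are at most $(m+k+1)^{|\Gamma|}$ of them. By Lemma 10, the number of states grows from $m$ to at least $m+m^2$ between consecutive submissions.

For the lower bound, let $L_w$ be the set of trees with exactly $w$ leaves. Assume without loss of generality that $B(s)\ge s$, and put
$$s_0=1,\qquad N_i=2^{i+1}(B(s_{i-1})+1),\qquad s_i=4N_i.$$
Choose the $w_i$ independently and uniformly from the disjoint ranges $\{N_i+1,\dots,2N_i\}$. Then $U_i$ has at most $2N_i+1$ states, $L_{w_i}$ contains a tree of size below $4N_i$, and $\rho_i=1/N_i$. So Lemma 5 applies. Since $B$ is polynomial, $s_r\le2^{2^{O(r)}}$. ∎

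### 4.4 Commutativity with distributivity

Under $\mathsf{ACD}$ there are infinitely many letters, so a short multiset can carry much information. However, a multiset with many distinct letters has many sub-multisets, and one with high levels has many downward shifts. The rate results from the balance between these two costs.

**Lemma 13.** *For $\mathsf{ACD}$ and $k\ge2$, the set $T_k$ has a superset of size at most $m\,k^{O(1)}\,2^{(\log k)^2/2}$, which can be listed in time polynomial in this bound.*

*Proof.* Let $S'=\{u^{+s}\mid u\in S,\ 0\le s\le k\}$, and consider $w\in T_k\setminus S'$. Write $w$ as a nonincreasing sequence. Let $v$ be its shortest nonempty prefix outside $S'$, and let $z$ be the last letter of $v$. Then $v=u+z$, where $u$ is empty or lies in $S'$.

The multisets $v^{-s}$ with $0\le s\le\min(k,\operatorname{level}(z))$ are distinct parts of $w$. None of them lies in $S$, because $v\notin S'$. Hence $\operatorname{level}(z)<k$. This leaves at most $((k+1)m+1)\,\sigma k$ possibilities for $v$.

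Write $w=v+\mu_1y_1+\dots+\mu_qy_q$, with letters $z\ge y_1>\dots>y_q$ and multiplicities $\mu_i\ge1$. Fix $j\le q$ and consider the multisets
$$(v+\nu_1y_1+\dots+\nu_jy_j)^{-s},\qquad 0\le\nu_i\le\mu_i,\quad 0\le s\le\operatorname{level}(y_j).$$
All of them are parts of $w$. They are pairwise distinct, since the largest letter determines $s$. None lies in $S$, since each has the part $v^{-s}\notin S$. Therefore
$$(\operatorname{level}(y_j)+1)\prod_{i\le j}(\mu_i+1)\le k. \tag{3}$$

By (3), we have $q\le\log k$, and there are at most $\sigma k/2^j$ possibilities for $y_j$. For each $q$, the number of sequences $y_1,\dots,y_q$ is thus at most
$$\sigma^q\,2^{\,q\log k-q(q+1)/2}\le k^{\log\sigma}\,2^{(\log k)^2/2}.$$

Also by (3), the numbers $\mu_i+1\ge2$ have product at most $k$. For real $k\ge1$, there are at most $k^2$ finite sequences of integers $\ge2$ with product at most $k$. Indeed, for $k<2$ there is only the empty sequence, and for $k\ge2$ induction gives at most $1+\sum_{i\ge2}(k/i)^2\le k^2$.

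Multiplying the three counts and adding $|S'|$ gives the bound. All the choices can be enumerated directly. ∎

The lower bound matches the constant $1/2$ in this exponent. This lets us also determine the leading dependence on the degree of the learner.

**Proposition 14.** *Let $d\ge1$. For $\mathsf{ACD}$ and for $\mathsf{ACID}$:*

1. *some deterministic polynomial-time learner of degree $d+O(1)$ asks $O\bigl(n/2^{\sqrt{2d\log n}}\bigr)$ equivalence queries, where the $O(1)$ term is independent of $d$;*
2. *every learner of degree $d$ needs $n/2^{\sqrt{(2d+5)\log n}}$ equivalence queries on $n$ states, for all large $n$.*

*Proof.* For the first claim, use the advice $\mathsf{ACD}$ and take $k(m)=\max(2,\lfloor2^{\sqrt{2d\log m}}\rfloor)$. Lemma 13 gives $m^{d+1+o(1)}$ test trees. Their sizes are bounded by a polynomial in $m$ whose degree does not depend on $d$. The claim follows from Fact 3 and (2).

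For the second claim, take the algebra of nonempty finite sets of natural numbers. Every constant denotes $\{0\}$, $f$ is union, and $g$ adds $1$ to each member. This algebra satisfies $\mathsf{ACID}$. Consider the sets
$$\{x_1,\dots,x_\ell\}\quad\text{with}\quad 2^{j-1}\le x_j<2^j.$$
There are $2^{\ell(\ell-1)/2}$ of them, and each is the value of a tree of size $O(2^\ell)$. A divisor of such a set is a nonempty subset shifted downwards. There are $2^{\ell-j}$ subsets with least element $x_j$, and each has at most $2^j$ shifts. So each set has at most $\ell2^\ell$ divisors.

The least $\ell$ with $2^{\ell(\ell-1)/2}\ge2n^2(B(n)+1)$ is at most $\sqrt{(2d+4)\log n}+O(1)$. Corollary 6 now gives $\lfloor (n-1)/(\ell2^\ell)\rfloor$ equivalence queries, which exceeds the stated bound for large $n$. ∎

### 4.5 Idempotence

**Proposition 15.** *The systems $\mathsf{AI}$ over $\mathcal F_0$ and $\mathsf{AIDG}$ require no equivalence queries.*

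*Proof.* Modulo these rules, the trees form an idempotent semigroup generated by $\Gamma$. Every finitely generated idempotent semigroup is finite [10]. The target is therefore a union of classes from a fixed finite list, and one membership query per class identifies it. ∎

## 5 Long rewrite rules

Kopystiański and Otop suggest that very short rules tend to be poor advice, because the learner discovers them anyway. We show a worst-case limitation at the other extreme. The **height** of a term over $\mathcal F_0$ is the largest number of $f$'s on a path from the root. A rule is **$h$-long** if both of its sides have height greater than $h$. Such a rule may contain constants and repeated variables.

**Theorem 16.** *Let $h\ge3$. Over $\mathcal F_0$:*

1. *every TRS consisting of at most $2^h/(6h)$ rules, all $h$-long, has rate $\Theta(n)$;*
2. *some TRS consisting of $(1+o(1))2^h/h$ rules, all $h$-long, requires no equivalence queries.*

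*Proof.* We address the nodes of a term by binary words.

For the first claim, choose in each side of each rule the address of an $f$-node at depth $h$. These addresses form a set $\Phi\subseteq\{0,1\}^h$ with $|\Phi|\le2^h/(3h)$. Let $N_j$ be the number of binary words of length $j$ with no factor in $\Phi$, and let $N_j=0$ for $j<0$.

We use a standard count in the style of Golod and Shafarevich [9]. If appending a letter creates a factor in $\Phi$, that factor is a suffix. Hence
$$N_{j+1}\ge2N_j-|\Phi|\,N_{j+1-h}.$$
Put $\theta=2-2/h>1$, so that $\theta^{h-1}\ge2^{h-1}/3$. We claim that $N_{j+1}\ge\theta N_j$ for all $j$. By induction $N_{j+1-h}\le N_j/\theta^{h-1}$, so the subtracted term is at most $(2/h)N_j$, as required.

Consider the de Bruijn graph on $\{0,1\}^{h-1}$, whose edges are the words of length $h$, and delete the edges in $\Phi$. Label each edge by its last letter. The number of walks grows exponentially with their length. If every strongly connected component had at most one simple cycle, it would grow polynomially. So some vertex has both of its outgoing edges on cycles. Let $0x$ and $1y$ be the labels of two such cycles. No word in $\{0x,1y\}^*$ has a factor in $\Phi$.

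Let $P(X,Y)$ have $f$-nodes at the proper prefixes of $0x$ and $1y$, the variable $X$ at $0x$, the variable $Y$ at $1y$, and $a$ at all other leaves. In a tree $t_w$ from (1), the address of every $f$-node is a prefix of a word in $\{0x,1y\}^*$. Thus no subtree of $t_w$ is an instance of either side of a rule, and $t_w$ takes part in no rewriting step. The language $\{t_w\}$ is therefore consistent with the TRS. So $P$ is a pairing in the algebra of all trees, and Lemma 7 applies.

For the second claim we use Mykkeltveit's theorem [17]. It provides a set $\Phi\subseteq\{0,1\}^h$ and a number $\ell$ such that every binary word of length $\ell$ has a factor in $\Phi$. The size of $\Phi$ is the number of binary necklaces of length $h$, which is $(1+o(1))2^h/h$.

For $u\in\Phi$, let $l_u$ be the term with $f$-nodes at all prefixes of $u$, including $u$, and distinct variables at the leaves. Fix a tree $z$ of height $h+1$, and take the rules $l_u\to z$. They are $h$-long.

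Consider a tree of height greater than $\ell+|z|$, where $|z|$ is the size of $z$. The first $\ell$ edges of a longest path contain a factor $u\in\Phi$. The subtree at which this factor starts is an instance of $l_u$ and is larger than $z$, so rewriting it shrinks the tree. Consequently, every tree rewrites to one of finitely many trees, and querying these identifies the target. ∎

## 6 Advice with a prescribed rate

The rates in Theorem 8 are either $n^{1-o(1)}$ or $O(\log\log n)$. We now show that the same does not hold for arbitrary advice.

**Theorem 17.** *For every rational $0<\alpha\le1$, there are a finite signature and a finite TRS over it with rate $\Theta(n^\alpha)$.*

The idea is to force every state to be a tuple of *core* states, so that only the core has to be learned. Allowing all $k$-tuples is the matrix power construction of universal algebra [20], which leads to the exponent $1/k$. For other exponents we use a retract of such a power, as in [15]. The rules guarantee only the tuples whose members share a label, and they bound the number of labels by a fixed power of the size of the core.

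### 6.1 The rules

Write $\alpha=p/q$ and put $k=q-p+1$. The signature consists of $f$, $a$, $b$, unary symbols $\pi_1,\dots,\pi_k$ and $\beta_1,\dots,\beta_p$, a binary symbol $\tau$, a $k$-ary symbol $\langle\cdots\rangle$ and a $p$-ary symbol $[\cdots]$. The **label** of $X$ is the term
$$\psi(X)=[\beta_1X,\dots,\beta_{p-1}X,a].$$
The TRS $\mathcal R_\alpha$ has the following rules, for all admissible indices $i$:
$$\pi_1\pi_iX\to\pi_iX,\qquad \langle\pi_1X,\dots,\pi_kX\rangle\to X, \tag{4}$$
$$\beta_1\beta_iX\to\beta_iX,\qquad \beta_i[X_1,\dots,X_p]\to\beta_1X_i,\qquad \pi_1[X_1,\dots,X_p]\to[X_1,\dots,X_p], \tag{5}$$
$$\tau(\pi_1X,\psi(\pi_1X))\to\pi_1X,\qquad \pi_i\langle X_1,\dots,X_k\rangle\to\tau(\pi_1X_i,\psi(\pi_1X_1)). \tag{6}$$
For a DFTA $H$ satisfying these rules, the **core** $K_H$ is the image of $\pi_1$. By (4), $\pi_1$ fixes the core pointwise, and every $\pi_i$ maps into it.

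### 6.2 The upper bound

**Lemma 18.** *A DFTA $H$ satisfying $\mathcal R_\alpha$ has at least $|K_H|^{1/\alpha}$ states.*

*Proof.* Let $K=K_H$, and let $D$ be the image of $\beta_1$. By (5), the operation $[\cdots]$ maps $D^p$ injectively into $K$, and every $\beta_i$ maps into $D$. So the number of labels is at most $|D|^{p-1}\le|K|^{(p-1)/p}$.

If $x_1,\dots,x_k\in K$ share a label, then (6) gives $\pi_i\langle x_1,\dots,x_k\rangle=x_i$. Distinct tuples of this kind therefore give distinct states. By convexity, their number is at least
$$|K|^k\big/|K|^{(k-1)(p-1)/p}=|K|^{q/p}.\qquad∎$$

**Lemma 19.** *The TRS $\mathcal R_\alpha$ has rate $O(n^\alpha)$.*

*Proof.* Given $H$, choose for each $x\in K_H$ a tree $u_x$ with root $\pi_1$ and state $x$. Let $S$ be the set of all trees $\langle u_{x_1},\dots,u_{x_k}\rangle$. Let $T(H)$ consist of the trees $u_x$, the set $S$, the constants, and all trees obtained by applying one symbol to members of $S$. This set can be computed in polynomial time.

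Suppose that $H'$ is submitted after $H$ and that $|K_{H'}|\le|K_H|$. By (T1) and (T2), the trees $u_x$ reach distinct states of $K_{H'}$, and hence all of them. By (4), the set $S$ then reaches every state of $H'$.

We show by induction that every tree $t$ reaches the same pair of states as some member of $S$. Replacing the immediate subtrees of $t$ by such members gives a tree $t'\in T(H)$ with the same pair of states as $t$. Some $s\in S$ has the same state as $t'$ in $H'$. By (T1), it also has the same state in $H$.

All members of $S$ are confirmed, so $H$ and $H'$ recognize the same language. This contradicts (T2). The cores of submitted hypotheses thus grow strictly, and by Lemma 18 they have at most $n^\alpha$ elements. ∎

### 6.3 The lower bound

**Lemma 20.** *The TRS $\mathcal R_\alpha$ has rate $\Omega(n^\alpha)$.*

*Proof.* Fix an integer $M\ge2$. We hide $M^p$ passwords in $O(M^q)$ states.

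**The algebra.** A *point* is a pair $(t,\gamma)$ with a *colour* $\gamma\in\mathbb Z_{M^p}$. Here either $t=\bot$, or $t$ is a tree over $f,a,b$ whose number of leaves is $\gamma$ modulo $M^p$. The *digits* of a point are the $p$ base-$M$ digits of its colour, starting from the least significant. Its *residue* is its colour modulo $M^{p-1}$. We define the following operations on points.

- The constants denote $(a,1)$ and $(b,1)$.
- $f((t,\gamma),(t',\gamma'))=(f(t,t'),\gamma+\gamma')$, where $\bot$ is absorbing.
- $\beta_ix=(\bot,\ i\text{-th digit of }x)$.
- $[x_1,\dots,x_p]=(\bot,\gamma)$, where the $i$-th digit of $\gamma$ is the first digit of $x_i$.
- $\tau(x,y)=x$ if $x$ and $y$ have the same residue, and $\tau(x,y)=(\bot,\ \text{colour of }y)$ otherwise.

The point $\psi(x)$ has the residue of $x$, and $\tau(x,y)$ has the residue of $y$.

The elements of our algebra are the $k$-tuples of points with a common residue. We identify a point with the corresponding constant tuple. The operations above act on the first coordinates of their arguments, and $\pi_i$ returns the $i$-th coordinate. The $i$-th coordinate of $\langle x_1,\dots,x_k\rangle$ is defined to be $\tau(\pi_1x_i,\psi(\pi_1x_1))$. All these coordinates have the residue of $x_1$, so this is an element of the algebra.

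The rules (5) and (6) and the first rule of (4) hold directly by these definitions. The second rule of (4) holds because the coordinates of an element have a common residue.

**The passwords.** Consider a learner of degree $d$. Put $r=M^p$ and $\ell=qd+p+2$. Take $w_i=(i,x_2,\dots,x_\ell)$, with all further entries independent and uniform among the $M$ multiples of $M^{p-1}$ in $\{1,\dots,r\}$. Then $\rho_i=M^{1-\ell}$.

Define $t_w$ by (1) with $P=f(X,Y)$. This tree has size $O(M^p)$. Let $L_w$ be the set of trees with the same value as $t_w$. These languages are disjoint and consistent with $\mathcal R_\alpha$.

**The number of states.** Call a tree *used* if it is a subtree of some $t_{w_i}$. In every coordinate of every element, replace unused trees by $\bot$, keeping the colours. Identify two elements if this makes them equal. The resulting relation is a congruence. Indeed, a tree with an unused subtree is unused, the operations $\beta_i$ and $[\cdots]$ read only colours, and $\tau$ selects its result by colours. The value of each $t_{w_i}$ is alone in its class, so the quotient recognizes every $U_i$.

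We count the remaining points of each residue. There are $M$ of the form $(\bot,\gamma)$. The tree $e_j$ has $j+2$ leaves, so $a,b,e_0,\dots,e_r$ contribute at most $M+3$. For $1\le j\le\ell$, the tree $z_j$ of the $i$-th password has $i+2j+1$ leaves modulo $M^{p-1}$. These trees contribute at most $\ell M$. Each residue thus has $O(M)$ points, and the quotient has
$$M^{p-1}\cdot O(M)^k=O(M^q)$$
elements.

So $s_i=O(M^q)$, and the sum in Lemma 5 is $O(M^{p+qd+1-\ell})=o(1)$. For all large $M$, the learner needs $M^p$ equivalence queries on $O(M^q)$ states. ∎

Lemmas 19 and 20 prove Theorem 17.

## 7 Conclusions

We have determined the worst-case value of five standard advice rules, in every combination, for learners with polynomially many membership queries. Of the three rules evaluated in [13], commutativity and distributivity each save at most a constant factor, whatever the learner. Associativity over one binary symbol and at least two constants can save a factor of order $\log^2n$, and no more. These bounds concern the worst case and are compatible with large savings on random targets.

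Several questions remain open. Our classification does not cover two binary symbols, where the distributive and absorption laws of lattices are natural advice. We do not know whether the rate $\Theta(n^\alpha)$ can occur for an irrational $\alpha$. Finally, the rules in Section 6 erase and duplicate variables, and we do not know whether a rate $\Theta(n^\alpha)$ with $0<\alpha<1$ is possible when every variable of a rule occurs exactly once on each side.
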